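\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\co}{\operatorname{conv}}

\title{When is the convex envelope of a bivariate\\ piecewise linear-quadratic function piecewise rational?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmarkar and Lucet state that the convex envelope of every bivariate piecewise linear-quadratic (PLQ) function is a quadratic divided by an affine function on each cell of a polyhedral subdivision. We show that this is false, already for two triangular pieces. We replace the statement with a necessary and sufficient condition, valid for all bivariate PLQ functions with bounded domain. The proof has three short steps: (1) attach a conic to each pair of vertices, edges or faces; (2) follow the segments on which the envelope is affine as the slope moves along that conic; and (3) maximize a quadratic polynomial in one variable. The condition always holds for a single quadratic on a finite union of polygons, so we obtain a simple proof of the known structure theorems for bilinear terms. We also give functions with $O(n)$ pieces whose envelope is piecewise rational but needs $n^2$ cells.
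\end{abstract}

\section{Introduction}\label{s:intro}
Relaxations in global optimization are strongest when they use the convex envelope, so it is useful to know which formulae an envelope can have. For $x_1x_2$ on a convex polygon, Locatelli~\cite{L16} proved that the envelope is affine, quadratic, or a quadratic divided by an affine function on each cell of a polyhedral subdivision. He later simplified the derivation using Karush--Kuhn--Tucker (KKT) systems~\cite{L18}. G\"o\ss, Krause, Kuchlbauer and Kuen~\cite{GKKK} extended the method and the result to nonconvex simple polygons.

The main theorem of Karmarkar and Lucet~\cite[Theorem 10]{KL} asserts the same structure for every bivariate PLQ function. \emph{It cannot be proved at that strength, because it is false.} On the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, the PLQ function
\[
x_1^2+x_2^2+\min\{0,\,2x_1+2x_2-1\}
\]
has envelope $2\sqrt{x_1^2+x_2^2}-1$ on the unit quarter disc (Example~\ref{ex:circle}). The assertion also fails when every piece is $x_1x_2$ plus a linear function (Example~\ref{ex:hyp}). The argument in~\cite{KL} rests on the premise that the curved edges of the conjugate are parabolic, whereas ellipses and hyperbolas occur too.

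We make three contributions: (1) we determine exactly when the asserted conclusion holds (Theorem~\ref{t:main}); (2) we show that the subdivision stays polyhedral when no piece is positive definite, and give the one formula that must then be added (Corollary~\ref{c:indef}); and (3) we show that no algorithm can list the cells in linear time (Example~\ref{ex:size}). We work with bounded pieces, as does~\cite{KL}, where they are triangles. The structure theorems for $x_1x_2$ follow as a special case (Corollary~\ref{c:one}).

Several ingredients come from earlier work. Generators and the functions $\eta_S$ below are adapted from Locatelli and Schoen~\cite{LS14} and Locatelli~\cite{L16,L18}. For $x_1x_2$, the lines and parabolas $\eta_S=\eta_T$ and the reduction to inequalities in one parameter are in~\cite[Section 5]{L16}. That paper also obtains polyhedral subdivisions, with implicit formulae, for other smooth functions. The final refinement by an arrangement of lines is used in~\cite{GKKK}. Our chords correspond to the stationary bisecants that bound convex hulls of space curves~\cite{RS12,NPSY}.

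The simplification comes from two observations. Away from the chords the envelope is automatically affine or equal to the function, so the triples of generators enumerated in~\cite{L18,GKKK} need not be examined. Along the chords, one maximization gives all the rational formulae. We solve no KKT system and use no computer algebra.

Section~\ref{s:prelim} fixes notation. Sections~\ref{s:struct}, \ref{s:dom} and~\ref{s:expr} treat the conjugate, the cells of the biconjugate and its formulae. Section~\ref{s:ex} contains the examples and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}
Throughout, $f:\R^2\to\R\cup\{+\infty\}$ is a \emph{PLQ function} with bounded domain. That is, $\dom f$ is a finite union of polytopes $P_i$, and on each of them $f$ agrees with a polynomial of degree at most two. Hence $f$ is continuous on the compact set $\dom f$, which need not be convex. We assume that $K=\co(\dom f)$ has nonempty interior. An \emph{entity} is a face of dimension $0$, $1$ or $2$ of some $P_i$.

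We write $f^*(s)=\max_x\,(s^Tx-f(x))$ for the conjugate and $g=f^{**}$ for the convex envelope. The convex hull of the graph of $f$ is compact, so $\dom g=K$ and
\begin{equation}\label{e:env}
g(x)=\min\Big\{\sum_j\lambda_jf(p_j):\ \sum_j\lambda_jp_j=x,\ \sum_j\lambda_j=1,\ \lambda_j>0\Big\}\qquad(x\in K).
\end{equation}
The function $g$ is continuous on the polytope $K$ and has a subgradient at each interior point~\cite[Theorems 10.2 and 23.4]{R70}.

A \emph{polyhedral subdivision} of $K$ is a finite family of two-dimensional polytopes, its \emph{cells}, that have union $K$ and meet in common faces. We call $g$ \emph{piecewise analytic} if it is real analytic on the interior of each cell of some polyhedral subdivision. We call it \emph{piecewise rational} if the subdivision can be chosen so that, on the interior of each cell,
\begin{equation}\label{e:rat}
g=N/\xi,\qquad N\text{ a polynomial of degree at most two},\quad \xi\text{ affine and nonvanishing}.
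\end{equation}
Continuity then determines $g$ on the cell boundaries. Every expression allowed in~\cite[Theorem 10]{KL} has the form~\eqref{e:rat}.

The substitution $x=Mx'+o$, with $M$ invertible, replaces the slope $s$ by $M^Ts$ and subtracts the same term $s^To$ from all conjugates. We may therefore choose affine coordinates freely.

\section{Structure of the conjugate}\label{s:struct}
A \emph{generator} is an entity $S$ on which $f$ is strictly convex; in particular, every vertex is one. Let $q_S$ be the polynomial on $\aff S$ that extends $f|_S$. Put
\[
\eta_S(s)=\max_{x\in\aff S}\,\big(s^Tx-q_S(x)\big),
\]
and let $p_S(s)$ be the unique maximizer.

\begin{proposition}[Generators]\label{p:gen}
The function $\eta_S$ is a polynomial of degree at most two, and $p_S=\nabla\eta_S$. Its Hessian $A_S$ is positive semidefinite. For $d\ne0$, we have $d^TA_Sd=0$ if and only if $S$ lies on a line orthogonal to $d$.
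\end{proposition}

\begin{proof}
For a vertex $v$ we have $\eta_S(s)=s^Tv-f(v)$. Otherwise parametrize $\aff S$ bijectively by $v+Bz$, so that $q_S=\frac12z^THz+b^Tz+c$ with $H$ positive definite. The maximizer is $z=H^{-1}(B^Ts-b)$, and
\[
\eta_S(s)=s^Tv-c+\tfrac12(B^Ts-b)^TH^{-1}(B^Ts-b).
\]
Thus $\nabla\eta_S=v+Bz$ and $A_S=BH^{-1}B^T$.
\end{proof}

Let $\ell_s(x)=s^Tx-f^*(s)$ be the largest affine underestimator of $f$ with slope $s$. Its \emph{contact points} are the points where $\ell_s=f$, and $C(s)$ denotes their convex hull. We say that $s$ \emph{touches} the generator $S$ if $p_S(s)\in S$ and $\eta_S(s)=f^*(s)$. In that case $p_S(s)$ is a contact point.

\begin{proposition}[Contact sets]\label{p:contact}
The set $C(s)$ is the convex hull of the points $p_S(s)$ with $S$ touched by $s$. We have $\ell_s\le g$, with equality on $C(s)$, and the sets $C(s)$ cover $\inte K$.
\end{proposition}

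\begin{proof}
The contact points form a nonempty compact set, so $C(s)$ is the convex hull of its extreme points, and these are contact points. Let $p$ be one of them, and let $S$ be an entity with $p$ in its relative interior. On $S$ the polynomial $f-\ell_s$ is nonnegative and vanishes at $p$, so it is a positive semidefinite form in $x-p$. A null direction would make $p$ the midpoint of two other contact points. Hence the form is definite, $S$ is a generator touched by $s$, and $p=p_S(s)$.

Since $\ell_s\le g\le f$ and $g$ is convex, $g=\ell_s$ on $C(s)$. Given $x\in\inte K$, take $s\in\partial g(x)$. Then $g(x)=\ell_s(x)$ because $g^*=f^*$. An optimal combination in~\eqref{e:env} therefore satisfies $\sum_j\lambda_j(f-\ell_s)(p_j)=0$. So all the $p_j$ are contact points, and $x\in C(s)$.
\end{proof}

If $p_S(s)\in S$ then $\eta_S(s)\le f^*(s)$, and every slope touches some generator. Consequently
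\begin{equation}\label{e:conj}
f^*(s)=\max\{\eta_S(s): S\text{ a generator with }p_S(s)\in S\}.
\end{equation}

For two generators $S,T$, let $\Sigma_{ST}$ be the set of slopes $s$ that touch both and satisfy $p_S(s)\ne p_T(s)$. For such $s$ we call the segment $[p_S(s),p_T(s)]$ a \emph{chord}. The set $\Sigma_{ST}$ lies on the \emph{bisector} $\Gamma_{ST}=\{s:\eta_S(s)=\eta_T(s)\}$. The chord is normal to the bisector at $s$, because
\begin{equation}\label{e:normal}
p_S-p_T=\nabla(\eta_S-\eta_T).
\end{equation}

The pair is \emph{active} if $\Sigma_{ST}$ is infinite. Its bisector is then the infinite zero set of a nonconstant polynomial of degree at most two. So it is either \emph{degenerate} (one or two lines), or an ellipse, a parabola or a hyperbola. In two situations we write it down.

\medskip\noindent\emph{Parallel lines.} Suppose $S\subset\{x_2=\alpha\}$ and $T\subset\{x_2=\beta\}$. Then $\eta_S=\varphi(s_1)+\alpha s_2$ and $\eta_T=\psi(s_1)+\beta s_2$, where $\varphi,\psi$ are convex polynomials of degree at most two. If $\alpha=\beta$, the bisector is degenerate. If $\alpha\ne\beta$, it is parametrized by
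\begin{equation}\label{e:par}
s(t)=\Big(t,\frac{\psi(t)-\varphi(t)}{\alpha-\beta}\Big),\qquad\text{with}\quad p_S=(\varphi'(t),\alpha),\quad p_T=(\psi'(t),\beta).
\end{equation}

\noindent\emph{Nonparallel edges.} Take the lines of the two edges as axes, with their crossing point $o$ as origin. Write $q_S(t,0)=at^2+bt+c$ and $q_T(0,u)=a'u^2+b'u+c'$, with $a,a'>0$. In the coordinates $t=(s_1-b)/(2a)$ and $u=(s_2-b')/(2a')$ on the plane of slopes,
\begin{equation}\label{e:cross}
p_S=(t,0),\qquad p_T=(0,u),\qquad \Gamma_{ST}=\{at^2-a'u^2=c-c'\}.
\end{equation}
The bisector is degenerate if $q_S(o)=q_T(o)$, and is a hyperbola otherwise.

\medskip
Two generators of dimension at most one are always in one of these situations. Hence every active pair has exactly one of the four types in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Types of active pairs. The last column is established in Section~\ref{s:expr}.}\label{tab}
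\smallskip
\begin{tabular}{@{}llll@{}}\toprule
Type & Bisector & Generators & Form~\eqref{e:rat}\\\midrule
I & degenerate & any & yes\\
II & nondegenerate & on two distinct parallel lines & yes\\
III & nondegenerate & two nonparallel edges & no\\
IV & nondegenerate & at least one is two-dimensional & no\\\bottomrule
\end{tabular}
\end{table}

\section{Domain of the biconjugate}\label{s:dom}
By~\eqref{e:conj}, membership in $\Sigma_{ST}$ is decided by the signs of finitely many polynomials in $s$. On a line or a nondegenerate conic, a polynomial either vanishes identically or has finitely many zeros. Therefore $\Sigma_{ST}$ is a finite union of points and open \emph{arcs}, each arc lying on one line or one nondegenerate conic. For Type III we also cut the arcs at the two points where $tu=0$ in~\eqref{e:cross}.

For an arc $J$, let $W_J$ be the union of its chords. There are finitely many arcs, and all but finitely many chords belong to one of them.

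\begin{proposition}[Along the chords]\label{p:sweep}
For an arc $J$ of Type I, II or III, the closure of $W_J$ is a polytope whose interior (possibly empty) is contained in $W_J$.
\end{proposition}

\begin{proof}
In each case the endpoints of the chords stay in the bounded set $K$.

\emph{Type I.} Parametrize $J$ affinely. Both endpoints are affine in the parameter, and they never coincide. By~\eqref{e:normal} the chords are parallel. They therefore sweep the trapezoid, possibly degenerate, between their two limiting positions.

\emph{Type II.} By~\eqref{e:par}, the endpoints move on two horizontal lines with continuous nondecreasing abscissae. At each intermediate height the chords cover the open interval between their two limiting positions. Again they sweep a possibly degenerate trapezoid.

\emph{Type III.} After reversing axes if necessary, $t,u>0$ on $J$. By~\eqref{e:cross}, $u$ increases continuously with $t$, say from $u_1$ to $u_2$ as $t$ goes from $t_1$ to $t_2$. The chords lie in $\co\{(t_1,0),(t_2,0),(0,u_2),(0,u_1)\}$. For an interior point $x$ of this polytope, $x_1/t+x_2/u$ passes from values above $1$ to values below $1$. So $x$ lies on a chord.
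\end{proof}

\begin{proposition}[Away from the chords]\label{p:away}
If a connected open set $\Omega\subset K$ meets no chord, then $g$ is affine on $\Omega$ or $g=f$ on $\Omega$.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:contact}, each $C(s)$ is a point, a chord, or a polygon whose sides are chords. If $\Omega$ meets such a polygon, then it lies inside it by connectedness, and $g=\ell_s$ on $\Omega$. Otherwise every $x\in\Omega$ satisfies $\{x\}=C(s)$ for some $s$, so $g(x)=\ell_s(x)=f(x)$.
\end{proof}

\begin{theorem}[Polyhedral cells]\label{t:dom}
Suppose no active pair has Type IV. Then $K$ has a polyhedral subdivision such that, for the interior $\Omega$ of each cell, either $\Omega\subset W_J$ for some arc $J$, or $g$ is a polynomial of degree at most two on $\Omega$.
\end{theorem}

\begin{proof}
Consider the following finitely many polytopes: the closures of the $W_J$, the chords belonging to no arc, and the $P_i$. Cut $K$ along finitely many lines that cover all their boundaries. The interior $\Omega$ of a resulting cell is, for each of these polytopes, either contained in its interior or disjoint from it.

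If $\Omega$ lies in no $W_J$, then by Proposition~\ref{p:sweep} it meets no chord, and Proposition~\ref{p:away} applies. In the case $g=f$, the set $\Omega$ meets some $P_i$ and hence lies in it.
\end{proof}

\section{Biconjugate expression}\label{s:expr}

\begin{proposition}[Types I and II]\label{p:rat}
For an arc $J$ of Type I or II, on $\inte W_J$ the function $g$ is affine or equals $\xi_0+\xi_1^2/\xi_2$, where $\xi_0,\xi_1,\xi_2$ are affine and $\xi_2>0$.
\end{proposition}

\begin{proof}
Parametrize $J$ over an open interval, affinely for Type I and by~\eqref{e:par} for Type II. In both cases $s(t)$ and $f^*(s(t))=\eta_S(s(t))$ have degree at most two in $t$. Hence
\[
\ell_{s(t)}(x)=\xi_0(x)+2t\,\xi_1(x)-t^2\xi_2(x)
\]
with affine $\xi_i$. If $x$ is on the chord with parameter $t_0$, this expression attains its maximum $g(x)$ at $t_0$. Thus
\[
\xi_2(x)\ge0,\qquad \xi_1(x)=t_0\xi_2(x),\qquad g(x)=\xi_0(x)+t_0^2\xi_2(x).
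\]
An affine function that is nonnegative on an open set is identically zero or is positive there. Accordingly $g=\xi_0$ or $g=\xi_0+\xi_1^2/\xi_2$.
\end{proof}

\begin{proposition}[Type III]\label{p:quartic}
For an arc $J$ of Type III, $g$ is analytic on $\inte W_J$. In the coordinates of~\eqref{e:cross} it is given there by
\begin{equation}\label{e:quartic}
g(x)=bx_1+b'x_2+\min_{0<\lambda<1}\Big(\frac{ax_1^2}{\lambda}+\frac{a'x_2^2}{1-\lambda}+\lambda c+(1-\lambda)c'\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $x\in\inte W_J$ lie on the chord of $s\in J$; note that $x_1x_2\neq0$. Since $s$ touches $S$ and $T$, we have $\ell_s\le q_S$ on $\aff S$ and $\ell_s\le q_T$ on $\aff T$. Hence, for $0<\lambda<1$,
\[
g(x)=\ell_s(x)\le\lambda\,q_S\big(x_1/\lambda,0\big)+(1-\lambda)\,q_T\big(0,x_2/(1-\lambda)\big).
\]
Equality holds when $x=\lambda p_S(s)+(1-\lambda)p_T(s)$, which proves~\eqref{e:quartic}. The second derivative in $\lambda$ is positive, so the minimizer is analytic in $x$ by the implicit function theorem.
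\end{proof}

\begin{theorem}[Rational envelopes]\label{t:main}
The convex envelope of a bivariate PLQ function with bounded domain is piecewise rational if and only if every active pair has Type I or II.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{t:dom} together with Proposition~\ref{p:rat}.

For necessity, let $g$ be piecewise rational and let $S,T$ be an active pair with nondegenerate bisector. We must show that it has Type II. Take a smooth injective parametrization $s(t)$ of one of its arcs, with $d=s'(t)\ne0$, and put
\[
\Phi(t,\lambda)=\lambda p_S(s(t))+(1-\lambda)p_T(s(t)),\qquad0<\lambda<1.
\]
By~\eqref{e:normal}, $\partial_\lambda\Phi$ is nonzero and orthogonal to $d$. On the other hand,
\[
d^T\partial_t\Phi=\lambda\,d^TA_Sd+(1-\lambda)\,d^TA_Td>0,
\]
since otherwise both terms would be zero and $\eta_S-\eta_T$ would vanish on the whole tangent line. So $\Phi$ is a local diffeomorphism, and its image contains an open disc $V$ on which $g=N/\xi$.

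At $x=\Phi(t,\lambda)\in V$, the underestimator $\ell_{s(t)}$ agrees with $g$, so $\nabla g(x)=s(t)$. Therefore $\nabla g$ is not constant on $V$, and
\begin{equation}\label{e:id}
\eta_S(\nabla g(x))=\eta_T(\nabla g(x))=x^T\nabla g(x)-g(x)\qquad(x\in V).
\end{equation}
The map $\nabla g$ is not affine on $V$, as $\Gamma_{ST}$ contains no segment. So $\xi$ is not constant, and in coordinates with $\xi=x_2$ we can write
\[
g(x)=\nu(x_1)/x_2+w^Tx+\gamma,
\]
where $\nu$ is a nonzero polynomial. Fix a vertical line that meets $V$ and on which $\nu=\nu(x_1)\ne0$. With $\tau=1/x_2$, we have on that line
\[
\nabla g=w+(\nu'\tau,\,-\nu\tau^2),\qquad x^T\nabla g-g=(x_1\nu'-2\nu)\tau-\gamma .
\]
Comparing coefficients of $\tau^4$ in~\eqref{e:id} gives $(A_S)_{22}=(A_T)_{22}=0$. By Proposition~\ref{p:gen}, $S$ and $T$ lie on horizontal lines. These lines are distinct because the bisector is nondegenerate.
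\end{proof}

\begin{corollary}[No positive definite piece]\label{c:indef}
Suppose no two-dimensional piece of $f$ has a positive definite Hessian. Then $g$ is piecewise analytic, and on each cell it has the form~\eqref{e:rat} or~\eqref{e:quartic}. It is piecewise rational if and only if $q_S(o)=q_T(o)$ for every active pair of nonparallel edges $S,T$, where $o$ is the crossing point of their lines.
\end{corollary}

\begin{proof}
No generator is two-dimensional, so Type IV is absent. The first claim follows from Theorem~\ref{t:dom} and Propositions~\ref{p:rat} and~\ref{p:quartic}. The second follows from Theorem~\ref{t:main} and~\eqref{e:cross}.
\end{proof}

\begin{corollary}[One quadratic]\label{c:one}
If $f$ is the restriction of a single polynomial $q$ of degree at most two to a finite union of polytopes, then $g$ is piecewise rational.
\end{corollary}

\begin{proof}
Type III is absent because $q_S(o)=q(o)=q_T(o)$. Suppose $S$ is two-dimensional and $s$ touches $S$ and $T$. Then $p_S(s)$ and $p_T(s)$ both maximize the strictly concave function $s^Tx-q(x)$ over $\R^2$, so they coincide. Thus Type IV is absent as well, and the sufficiency part of Theorem~\ref{t:main} applies.
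\end{proof}

\section{Examples}\label{s:ex}
Example~\ref{ex:tri} recovers a formula from~\cite{KL}. Examples~\ref{ex:circle} and~\ref{ex:hyp} refute~\cite[Theorem 10]{KL}, and the first of them does not depend on Sections~\ref{s:struct}--\ref{s:expr}. Example~\ref{ex:size} concerns running time.

\begin{example}[A rational piece]\label{ex:tri}
Let $f=x_1x_2$ on $\co\{(0,0),(1,1),(2,0)\}$. For $0<t<1$, the affine underestimator with contact points $(t,t)$ and $(2,0)$ is $2tx_2-t^2(2-x_1+x_2)/2$. These chords sweep the triangle, so $g=2x_2^2/(2-x_1+x_2)$ on its interior.
\end{example}

\begin{example}[A circular boundary]\label{ex:circle}
Write $r=\sqrt{x_1^2+x_2^2}$ and let
\[
f=r^2+\min\{0,\,2x_1+2x_2-1\}\quad\text{on }K=\co\{(0,0),(2,0),(0,2)\}.
\]
The pieces are a triangle and a trapezoid, or three triangles if the latter is split. We claim that on $K$ the envelope is
\[
h=\begin{cases}2r-1,&r\le1,\\ r^2,&r\ge1.\end{cases}
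\]
The function $h$ is convex, being a convex increasing function of $r$. Where $x_1+x_2\ge\frac12$ we have $f=r^2\ge h$. Elsewhere $r\le x_1+x_2<\frac12$, so $f\ge2r-1=h$. Hence $h\le g\le f$. Now $h=f$ at the origin and wherever $r\ge1$. Also $h$ is affine along each radius of the unit quarter disc, which lies in $K$. By convexity $g\le h$, and the claim follows.

Since $x_1^2+x_2^2$ is not the square of a rational function, $g$ is not rational, of any degree, on any open subset of the quarter disc. Moreover, $g$ is not $C^2$ at any point of the arc $r=1$, and finitely many lines cannot cover that arc. So $g$ is not even piecewise analytic. Thus~\cite[Theorem 9]{KL}, read as saying that the pieces of $g$ are polyhedral, fails too.
\end{example}

\begin{example}[Two bilinear pieces]\label{ex:hyp}
Let
\[
f=x_1x_2+\min\{x_1,0\}\quad\text{on }\co\{(-2,0),(0,0),(1,1),(0,1)\}.
\]
The line $x_1=0$ cuts this trapezoid into two triangular pieces. The generators are the edges $S=[(0,0),(1,1)]$ and $T=[(-2,0),(0,1)]$ and their endpoints. We have $q_S(y,y)=y^2$ and $q_T(2y-2,y)=2y^2-2$. With $t=(s_1+s_2)/2$ and $u=(2s_1+s_2)/4$,
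\[
p_S=(t,t),\quad\eta_S=t^2,\qquad p_T=(2u-2,u),\quad\eta_T=2u^2-8u+4t+2 .
\]
The bisector is the hyperbola $2(2-u)^2-(2-t)^2=2$.

For each $t\in(0,1)$, the solution $u=2-\sqrt{1+(2-t)^2/2}$ lies in $(0,1)$, so $p_S\in S$ and $p_T\in T$. Every generator is contained in $S$ or $T$, so~\eqref{e:conj} gives $f^*=\eta_S=\eta_T$ at this slope. The edges are disjoint, so the pair is active and has Type III. By Theorem~\ref{t:main}, $g$ is not piecewise rational.

Along this arc, $f^*$ has the two distinct subgradients $p_S$ and $p_T$. The conjugate thus has a hyperbolic edge, a case missing from the list in~\cite[Section 3]{KL}.
\end{example}

\begin{example}[Quadratically many cells]\label{ex:size}
For $j=1,\dots,n$, let $\theta_j$ be the affine function that agrees with $y^2/(2n+2)^2$ at $y=j-1$ and $y=j$. The $\theta_j$ are distinct, and they are at most $\frac14$ on $[-1,n+1]$. On $[j-1,j]$ we have $\theta_j=\max_m\theta_m\ge0$. Set
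\[
f=x_1^2+\theta_j(x_2)\ \text{ on }[0,2n]\times[j-1,j],\qquad f(2k,-1)=f(2k,n+1)=4k^2-\tfrac12\quad(0\le k\le n).
\]
Triangulate the strip $[0,2n]\times[-1,0]$ by joining $(2n,0)$ to the points $(2k,-1)$, and interpolate the vertex values affinely. On the triangle containing $(0,0)$, subtract $4n^2\lambda_1\lambda_2$, where $\lambda_1,\lambda_2$ are the barycentric coordinates of the vertices $(0,0)$ and $(2n,0)$. This makes $f$ continuous across $x_2=0$. Treat the strip $[0,2n]\times[n,n+1]$ symmetrically.

The result is a PLQ function on a rectangle. Its generators are vertices and the horizontal edges at heights $0,\dots,n$. All of them lie on horizontal lines, so $g$ is piecewise rational by Theorem~\ref{t:main}. Splitting the $n$ rectangular pieces describes the same $f$ with $4n+2$ triangles.

Let $1\le i,j\le n$ and $|a-(2i-1)|<\frac1{10}$. The affine function
\[
L(x)=x_1^2-(x_1-a)^2+\theta_j(x_2)
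\]
is at most $f$ on the rectangular pieces. At $(2k,-1)$ and $(2k,n+1)$ it is at most $4k^2-0.81+0.25<4k^2-\frac12$. By Proposition~\ref{p:contact}, $f-L$ attains its minimum on a generator, so $L\le f$ everywhere. Equality holds on $\{a\}\times[j-1,j]$. Hence
\[
g=x_1^2+\theta_j(x_2)\quad\text{on }B_{ij}=\{x:|x_1-(2i-1)|<\tfrac1{10},\ j-1<x_2<j\}.
\]

Suppose $g$ is analytic on an open convex set $\Omega$ that meets $B_{ij}$ and $B_{i'j'}$. Then $g=x_1^2+\theta_j(x_2)$ throughout $\Omega$, so $j=j'$. If $i\ne i'$, then $\Omega$ contains a point $(2k,y)$ with $j-1<y<j$, where this formula is at least $4k^2$. But convexity between $(2k,-1)$ and $(2k,n+1)$ gives $g(2k,y)\le4k^2-\frac12$. So $i=i'$.

Every polyhedral subdivision with analytic pieces therefore has at least $n^2$ cells. No algorithm that lists such cells can run in time linear in the number of input triangles, contrary to the running time announced in~\cite{KL}. (Quadratic size is also known for convex hulls of spheres in $\R^3$~\cite{BCDDY}.)
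\end{example}

\section{Conclusion}\label{s:concl}
The convex envelope of a bivariate PLQ function with bounded domain is piecewise rational exactly when each active pair has a degenerate bisector or lies on two parallel lines. This always holds for a single quadratic. With several pieces, none positive definite, the cells remain polyhedral but formula~\eqref{e:quartic} may be needed. With positive definite pieces, the cells themselves can be curved.

We have not treated unbounded pieces, for which directions at infinity would have to join the generators. It would also be useful to have an algorithm whose running time is close to linear in the combined size of its input and output.

\end{document}
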